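\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\asA}[1]{\textup{($\mathcal{A}#1$)}}
\newcommand{\asB}[1]{\textup{($\mathcal{B}#1$)}}

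\title[Regularity and convergence rates for long-run portfolios]{Regularity and convergence rates in long-run risk-sensitive portfolio optimisation with proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the ergodic Bellman equation of Jelito and Stettner for a long-only investor with risk parameter $\gamma\le0$ who pays proportional costs and trades at renewal times in an exponential L\'evy market. We find the exact integrability condition for solvability and construct a solution whose gradient is locally Lipschitz inside the simplex. If, in addition, no ratio of two prices is deterministic, then the optimal rebalancing is unique and Lipschitz for the Hellinger distance, value iteration converges, and the bounded solution is unique up to a constant. If the law of the relative log-returns also has an absolutely continuous part, then values and policies converge with error $O(\exp(-\alpha n^{1/3}))$. This covers markets in which some assets are not held and no iterate of the Bellman operator is a span contraction. When every optimal rebalancing holds all assets, the rate is geometric and the absolutely continuous part is not needed.

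\bigskip
\noindent\textbf{Keywords:} risk-sensitive control; proportional transaction costs; ergodic Bellman equation; value iteration; L\'evy process

\bigskip
\noindent\textbf{MSC2020 subject classifications:} 91G10, 93E20, 90C40, 60G51
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

This paper concerns an investor who holds long positions in $d$ assets, pays proportional transaction costs, and may trade only at the points $0=\tau_0<\tau_1<\ldots$ of a renewal process. The log-prices form a L\'evy process. With $W(t-)$ denoting the wealth before trading at time $t$, the objective is
\begin{equation}\label{eq:criterion}
\liminf_{n\to\infty}\frac{1}{\bE[\tau_n]}\,\mu^\gamma\!\left[\ln\frac{W(\tau_n-)}{W(0-)}\right],
\end{equation}
where $\mu^\gamma[Z]:=\gamma^{-1}\ln\bE[e^{\gamma Z}]$ for $\gamma<0$ and $\mu^0[Z]:=\bE[Z]$. The problem reduces to an ergodic Bellman equation on the simplex of portfolio weights. The iterates of the Bellman operator give the finite-horizon values, and they are also the usual means of computing the solution.

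For unit waiting times, \cite{PitSte2023} solved the risk-averse equation by span contraction under a mixing condition. Finer results are known for continuous trading in diffusion models. \cite{CheQia2026} prove second-order regularity for uniformly elliptic concave singular control problems. \cite{JeoKimOh2026} treat two stocks and a bank account, and obtain smoothness, uniqueness and the convergence of finite-horizon values and policies. Both works use ellipticity, and these portfolio results require the no-trade region to stay away from zero holdings. For the uniqueness of finite-horizon optimal strategies under transaction costs, see also \cite{Bay2021}.

Our starting point is \cite{JelSte2026}, where the present model was introduced. Their Theorem~3.10 gives a Lipschitz solution with a concave homogeneous lift, provided that the \emph{worst} asset has finite negative moments of all orders and the log-returns are integrable. Their Theorem~3.14 shows that the maximiser is unique and continuous if the relative returns have full support. Their Theorem~3.17 gives uniqueness among solutions with concave lifts, under full support and a growth condition which forces every asset into every optimal portfolio. Value iteration is used there numerically, but its convergence is not addressed. We strengthen these results in three directions.

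\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Smoothness and exact integrability.} A bounded solution exists if and only if the \emph{best} one-period log-return has finite entropic utility at the given $\gamma$. In that case there is a solution whose lift $V$ is of class $C^{1,1}_{\mathrm{loc}}$ on the open orthant, with
\[
0\preceq-\nabla^2V(x)\preceq(1-\gamma)\diag\big(\partial_iV(x)/x_i\big)\quad\text{a.e.};
\]
see Theorem~\ref{th:existence}. The constant $1-\gamma$ does not depend on the costs, the dimension or the law of the returns, which may be discrete.

\item \textbf{Unique and Lipschitz rebalancing without full support.} Suppose also that no ratio of two prices is deterministic. For instance, any number of assets may be driven by one Brownian motion or by one Poisson process. Theorem~\ref{th:maximiser} shows that the maximiser is then unique and satisfies
\[
\|\hat\pi(\pi)-\hat\pi(\pi')\|_1\le C\|\sqrt{\pi}-\sqrt{\pi'}\|_2 .
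\]
Within the setting of \cite{JelSte2026}, no weaker condition on the Gaussian covariance and the L\'evy measure gives uniqueness for all drifts and costs; see Example~\ref{ex:sharp}. As a consequence, value iteration converges and the solution is unique, up to a constant, among all bounded functions. No growth condition is needed; see Theorem~\ref{th:convergence}.

\item \textbf{Rates of convergence.} Our main result is Theorem~\ref{th:rate}. If, in addition, the law of the relative log-returns has a non-zero absolutely continuous part, then the error of $n$ steps of value iteration is at most $C\exp(-\alpha n^{1/3})$, both for the values and for the policies. This holds for all drifts, all cost rates and all bounded initial functions, whichever assets are held. When every optimal rebalancing holds all assets, Theorem~\ref{th:geometric} gives a geometric rate without absolute continuity. In particular, the rate is geometric under the hypotheses of \citet[Theorem~3.17]{JelSte2026}.
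\end{enumerate}

The difficulty in (3) comes from the boundary of the simplex. Two nearby portfolios, only one of which contains a given asset, have mutually singular transition laws. Example~\ref{ex:no_contraction} shows that span contraction really fails, even locally and after any fixed number of steps. We proceed in two steps instead. First, a convexity argument shows that optimal portfolios approach a reference portfolio exponentially fast. Second, we join the finite-horizon optimal strategy to the stationary one by a chain of about $\ln(1/\eps)$ mixtures, where $\eps$ is the current error, and control each link by a martingale estimate. The error then drops by a fixed factor every $O(\ln^2(1/\eps))$ steps. We do not know whether the exponent $1/3$ can be improved, and we claim no rate under the assumptions of (2) alone.

Several tools are borrowed. Capital coordinates, concave lifts and the use of Schauder's theorem come from \cite{JelSte2026}. The description of trades by exchange matrices goes back to \cite{Kab1999}. Inequality~\eqref{eq:numeraire} is a risk-sensitive form of the num\'eraire property, cf.\ \cite{Bah2009}, and summing the losses it produces is the value-loss method of \cite{Rad1961}. The propagation of extrema in Theorem~\ref{th:convergence} is a standard maximum principle, cf.\ \cite{AkiGau2003}. The square root in Lemma~\ref{lm:sqrt} is used in the spirit of \cite{Kak1948}. The idea of deducing flatness from the small increments of a bounded martingale is familiar from Liouville theorems for random walks.

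Section~\ref{S:prelim} contains the model and the assumptions. Section~\ref{S:Bellman} deals with existence, regularity and uniqueness. The rates are proved in Section~\ref{S:rate}, and Section~\ref{S:examples} collects examples.

\section{Preliminaries}\label{S:prelim}

Let $d\ge2$ and $\bK:=\bR^d_+\setminus\{0\}$. For vectors $x,y$, we write $xy$ for the componentwise product and $|x|$ for the $\ell^1$-norm. For $x\in\bK$ we put $[x]:=x/|x|$. Let $\cS:=\{x\in\bK\colon|x|=1\}$ and $\cS_0:=\cS\cap(0,\infty)^d$, and let $e_1,\ldots,e_d$ be the vertices of $\cS$. We denote the bounded Borel functions on $\cS$ by $\mathcal B_b(\cS)$ and set $\spann f:=\sup f-\inf f$. For a function $f$ on $\cS$ and $x\in\bK$, we write $f(x)$ for $f([x])$.

Throughout, $\gamma\le0$ is fixed and $r(t):=\ln S(t)-\ln S(0)$ is a $d$-dimensional L\'evy process with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. The waiting times $\eta_n=\tau_n-\tau_{n-1}$ are i.i.d., positive, integrable and independent of $r$. We put $R:=e^{r(\eta_1)}$.

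A change $x$ of the holdings costs $p(x):=\sum_i\max(c_ix_i,-h_ix_i)$, where $c_i,h_i\in[0,1)$. Set $\bar c:=\max_i\max(c_i,h_i)$ and $\bar s:=(1-\bar c)/(1+\bar c)$. The positions affordable from $x\in\bR^d_+$ form the budget set
\[
\cK(x):=\{y\in\bR^d_+\colon|y|+p(y-x)\le|x|\}.
\]
By \citet[Lemmas~3.1 and~3.3]{JelSte2026}, for $\pi,\pi'\in\cS$ the equation $\theta+p(\theta\pi'-\pi)=1$ has a unique root $\theta=s(\pi,\pi')\in[\bar s,1]$, the function $s$ is continuous, and
\begin{equation}\label{eq:K_param}
\cK(\pi)=\{\theta\pi'\colon\pi'\in\cS,\ 0\le\theta\le s(\pi,\pi')\}.
\end{equation}
The Bellman operator and the Bellman equation are
\begin{gather}
\cT v(\pi):=\sup_{\pi'\in\cS}\Big(\ln s(\pi,\pi')+\mu^\gamma\big[\ln\langle\pi',R\rangle+v(\pi'R)\big]\Big),\label{eq:T}\\
\cT\bar v=\bar v+\bar\lambda\,\bE[\eta_1].\label{eq:Bellman}
\end{gather}
The expression under the supremum may equal $-\infty$ at some $\pi'$. The link with~\eqref{eq:criterion} is the verification argument of \citet[Theorem~2.2]{JelSte2026}: $\bar\lambda$ is the optimal value and the maximisers define an optimal strategy. From now on we work only with~\eqref{eq:T} and~\eqref{eq:Bellman}.

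We use the following conditions.
\begin{enumerate}
\item[\asB1] (Integrability). The number $\mu^\gamma[\max_ir_i(\eta_1)]$ is well defined and finite.
\item[\asB2] (Separation). For all $i\ne j$, the variable $r_i(1)-r_j(1)$ is not a.s.\ constant.
\item[\asB3] (Non-singularity). The law of $(r_i(\eta_1)-r_d(\eta_1))_{i<d}$ on $\bR^{d-1}$ has a non-zero absolutely continuous part.
\end{enumerate}

For comparison, we recall the hypotheses of \cite{JelSte2026}. Their condition \asA3 requires $\bE[e^{\gamma'\min_ir_i(\eta_1)}]<\infty$ for all $\gamma'<0$ and $\bE[\max_ir_i(\eta_1)]<\infty$; it implies \asB1. Their condition \asA4 says that $[e^{r(t)}]$ has full support in $\cS$ for every $t>0$; it implies \asB2. Their growth condition \asA5 bounds $\bE[R_i\langle\pi,R\rangle^{\gamma-1}]/\bE[\langle\pi,R\rangle^\gamma]$ from below by a cost-dependent constant whenever $\pi_i=0$; we do not impose it.

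Condition \asB3 is used only in Sections~\ref{SS:merging} and~\ref{SS:chain}. It holds if the Gaussian part of $(r_i-r_d)_{i<d}$ is non-degenerate, and also if $\nu$ has a non-zero absolutely continuous part.

The letters $C$ and $\alpha$ denote positive constants which depend only on $\gamma$, the costs and the law of $R$. They may change from line to line.

\section{Regularity and uniqueness for the Bellman equation}\label{S:Bellman}

We first normalise the returns. Under \asB1, the number $a:=\mu^\gamma[\ln|R|]$ is finite. Let $\xi$ be an $\cS_0$-valued random vector with
\[
\bE[g(\xi)]=\bE[|R|^\gamma g([R])]\big/\bE[|R|^\gamma],\qquad g\in\mathcal B_b(\cS).
\]
The laws of $\xi$ and $[R]$ have the same null sets. Replacing $R$ by $\xi$ in~\eqref{eq:T} subtracts $a$ from the expression under the supremum.

For a bounded random variable $Z\ge0$, put $\|Z\|_\gamma:=e^{\mu^\gamma[\ln Z]}\in[0,\infty)$. This functional is monotone and positively homogeneous. It is concave by the reverse Minkowski inequality, and continuous along decreasing sequences by monotone convergence. The \emph{lift} of $v\in\mathcal B_b(\cS)$ is $U(x):=|x|e^{v(x)}$, with $U(0):=0$. We set
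\[
\Phi_U(y):=\|U(y\xi)\|_\gamma,\qquad TU(x):=\sup_{y\in\cK(x)}\Phi_U(y).
\]
By~\eqref{eq:K_param}, $TU$ is the lift of $\cT v-a$. The maximisers in~\eqref{eq:T} are the directions $[y]$ of the maximisers $y$ of $\Phi_U$ over $\cK(\pi)$.

\subsection{Budget sets and exchange matrices}\label{SS:budget}

Let $\mathcal M$ be the set of $d\times d$ matrices $A$ with $Ae_i\in\cK(e_i)$ for every $i$.

\begin{lemma}\label{lm:budget}
Let $x,x'\in\bR^d_+$ and $\theta>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $x\in\cK(x)$, $\cK(\theta x)=\theta\cK(x)$ and $\cK(x)+\cK(x')\subset\cK(x+x')$. If $y\in\cK(x)$, then $\cK(y)\subset\cK(x)$.
\item Every $y\in\bR^d_+$ with $|y|\le\bar s|x|$ lies in $\cK(x)$, and every $y\in\cK(x)$ has $|y|\le|x|$.
\item We have $\cK(x)=\{Ax\colon A\in\mathcal M\}$. The matrices with positive entries are dense in $\mathcal M$.
\end{enumerate}
\end{lemma}
\begin{proof}
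Part (i) follows from the sublinearity of $p$, and (ii) from $0\le p(y-x)\le\bar c(|x|+|y|)$.

By (i), $Ax\in\cK(x)$ for $A\in\mathcal M$. For the converse, put $b_j:=(y_j-x_j)^+$ and $\sigma:=\sum_i(1-h_i)(x_i-y_i)^+$. The condition $y\in\cK(x)$ is equivalent to $\sum_j(1+c_j)b_j\le\sigma$. If $\sigma=0$, then $y=x$. Otherwise, define
\[
Ae_i:=\frac{y_i}{x_i}\,e_i+\frac{(1-h_i)(x_i-y_i)}{x_i\sigma}\,b\quad\text{if }x_i>y_i,\qquad Ae_i:=e_i\quad\text{if }x_i\le y_i.
\]
The same equivalence gives $Ae_i\in\cK(e_i)$, and $Ax=\min(x,y)+b=y$. Finally, $\mathcal M$ is convex and, by (ii), contains the matrix with all entries equal to $\bar s/d$. This gives the density.
\end{proof}

Let $\cU$ be the class of lifts $U$ such that $U(y)\le U(x)$ whenever $y\in\cK(x)$. We call $U\in\cU$ \emph{normalised} if $\sup_{\cS}U=1$.

\begin{lemma}\label{lm:U}
Assume \asB1.
\begin{enumerate}[label=(\roman*)]
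\item If $U\in\cU$ is normalised, then for $x,z\in\bR^d_+$,
\begin{equation}\label{eq:slopes}
\bar s|x|\le U(x)\le|x|,\qquad\bar s^2|z|\le U(x+z)-U(x)\le|z|/\bar s.
\end{equation}
In particular, for every $U\in\cU$ the function $\ln U$ is $\bar s^{-2}$-Lipschitz on $\cS$.
\item If $U\in\cU$, then $\Phi_U$ is continuous on $\bR^d_+$.
\item For every lift $U$ we have $TU\in\cU$. If $U$ is concave, so are $\Phi_U$ and $TU$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first pair of bounds follows from $\bar s\pi'\in\cK(\pi)$ for $\pi,\pi'\in\cS$. It gives the second pair when $x=0$. For $x\ne0$, use the inclusions $x+\bar s|z|[x]\in\cK(x+z)$ and $x+z\in\cK(x+\bar s^{-1}|z|[x])$.

(ii) If $y^n\to y$ and $\theta\in(0,1)$, then $(1-\theta)y\le y^n\le y+\theta\mathbf 1$ for large $n$. The claim follows because $\Phi_U$ is monotone and homogeneous, and $\Phi_U(y+\theta\mathbf 1)\downarrow\Phi_U(y)$ as $\theta\downarrow0$.

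(iii) Since $|\xi|$ is constant, $TU$ is bounded on $\cS$, and $TU(\pi)\ge\Phi_U(\bar s\mathbf 1/d)>0$. The remaining claims follow from Lemma~\ref{lm:budget}(i) and from the monotonicity and concavity of $\|\cdot\|_\gamma$.
\end{proof}

\subsection{Existence of a smooth solution}\label{SS:existence}

For $t>0$, let $\varphi(t):=(t^\gamma-1)/\gamma$ if $\gamma<0$, and $\varphi(t):=\ln t$ if $\gamma=0$. Then $\varphi$ is increasing, $\varphi(t)\le\ln t$, and $\varphi(\|Z\|_\gamma)=\bE[\varphi(Z)]$. The function $\psi(t):=t-1-\varphi(t)$ tends to infinity at $0$ and at $\infty$, and
\begin{equation}\label{eq:psi}
\psi(1)=\psi'(1)=0,\qquad\psi''(1)=1-\gamma,\qquad\psi(t)\ge\tfrac14\min\big(1,(t-1)^2\big).
\end{equation}

We call a positive function $U$ on $(0,\infty)^d$ \emph{$\gamma$-convex} if $\varphi(U(x))$ is a convex function of $(\varphi(x_1),\ldots,\varphi(x_d))$. For $\gamma<0$ this means that $U^\gamma$ is a concave function of $(x_1^\gamma,\ldots,x_d^\gamma)$. The property is preserved by positive multiples, by weighted geometric means and by positive pointwise limits. Linear forms with positive coefficients are $\gamma$-convex. For $\gamma<0$ this is the concavity of the power mean of order $1/\gamma$, and for $\gamma=0$ it is the convexity of $u\mapsto\ln\sum_ie^{u_i}$.

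\begin{lemma}\label{lm:gconvex}
Assume \asB1. If $U\in\cU$ is $\gamma$-convex, then so is $TU$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:budget}(iii) and Lemma~\ref{lm:U}(ii),
\[
\varphi(TU(x))=\sup_A\bE\big[\varphi\big(U((Ax)\xi)\big)\big],
\]
where $A$ runs over the positive matrices in $\mathcal M$. This set does not depend on $x$. Every coordinate of $(Ax)\xi$ is a $\gamma$-convex function of $x$, and $U$ is increasing and $\gamma$-convex. Hence the integrand is convex in $(\varphi(x_i))_i$. Expectations and suprema preserve convexity.
\end{proof}

\begin{theorem}\label{th:existence}
Equation~\eqref{eq:Bellman} has a solution $(\bar v,\bar\lambda)\in\mathcal B_b(\cS)\times\bR$ if and only if \asB1 holds. In that case there is a solution whose lift $V$ is a normalised, concave and $\gamma$-convex element of $\cU$. On $(0,\infty)^d$ the function $V$ is differentiable, its gradient is locally Lipschitz, and
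\begin{equation}\label{eq:Hessian}
0\preceq-\nabla^2V(x)\preceq(1-\gamma)\diag\big(\partial_iV(x)/x_i\big)\quad\text{for a.e. }x.
\end{equation}
\end{theorem}
\begin{proof}
For bounded $v$, the argument of $\mu^\gamma$ in~\eqref{eq:T} is at most $\max_ir_i(\eta_1)+\sup v$. For $\pi'\in\cS_0$ it differs from $\max_ir_i(\eta_1)$ by a bounded variable. So if \asB1 fails, $\cT v$ is infinite or undefined.

Assume \asB1. Let $\mathcal V$ be the set of $v$ with $v(e_1)=0$ whose lift belongs to $\cU$ and is both concave and $\gamma$-convex. It contains $0$. It is convex, because weighted geometric means preserve all three properties of the lift. It is compact in the supremum norm by Lemma~\ref{lm:U}(i) and the Arzel\`a--Ascoli theorem. The map $v\mapsto\cT v-\cT v(e_1)$ is continuous, since $\cT$ is monotone and commutes with the addition of constants. It sends $\mathcal V$ into itself by Lemmas~\ref{lm:U} and~\ref{lm:gconvex}. Schauder's theorem gives a solution, and we normalise its lift $V$.

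Fix $x\in\bK$ and put $g(t):=V(tx)/V(x)$ for $t\in(0,\infty)^d$. This function is homogeneous, concave and $\gamma$-convex; for boundary points $x$ the last property follows by continuity. Concavity and homogeneity give a vector $w$ with $\langle w,\mathbf 1\rangle=1$ and $g(t)\le\langle w,t\rangle$. The $\gamma$-convexity gives a vector $w'$ with
\[
g(t)-1\ge\varphi(g(t))\ge\sum_iw'_i\varphi(t_i).
\]
The two smooth bounds touch at $t=\mathbf 1$. Hence $g$ is differentiable there and $w=w'=\nabla g(\mathbf 1)$. Using also~\eqref{eq:slopes}, we obtain
\begin{equation}\label{eq:two_sided}
0\le\langle w,t\rangle-\frac{V(tx)}{V(x)}\le\sum_iw_i\psi(t_i),\qquad0\le w_i\le\frac{x_i}{\bar sV(x)}.
\end{equation}
On the open orthant we have $w_i=x_i\partial_iV(x)/V(x)$, and~\eqref{eq:two_sided} shows that the concave function $V$ is locally semiconvex. Such a function has a locally Lipschitz gradient; see \citet[Corollary~3.3.8]{CanSin2004}. Expanding~\eqref{eq:two_sided} to second order at $t=\mathbf 1$ gives~\eqref{eq:Hessian}.
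\end{proof}

Until the end of Section~\ref{S:rate} we assume \asB1, fix this solution, and write $\Phi:=\Phi_V$. We also multiply $\xi$ by a constant so that $TV=V$. Then $|\xi|$ is still deterministic, $\Phi\le V$, and $T$ maps the lift of $v$ to the lift of $\cT v-\bar\lambda\bE[\eta_1]$.

For $x\in\bK$ and $z\in\bR^d_+$, define
\[
V'(x;z):=\lim_{\theta\downarrow0}\frac{V(x+\theta z)-V(x)}{\theta},\qquad\Delta(x,z):=\frac{V'(x;z)-V(z)}{V(x)}.
\]
The function $V'(x;\cdot)$ is homogeneous, concave and $\bar s^{-1}$-Lipschitz, and $V'(x;x)=V(x)$. Since $V$ is superadditive, $\Delta\ge0$. Also, $\Delta(\theta x,\theta'z)=(\theta'/\theta)\Delta(x,z)$ for $\theta,\theta'>0$.

\begin{lemma}\label{lm:Delta}
Let $x\in\bK$ and $z,z'\in\bR^d_+$.
\begin{enumerate}[label=(\roman*)]
\item We have $V(x)\Delta(x,z)\le C\sum_i(\sqrt{z_i}-\sqrt{x_i})^2$.
\item If $z_i=0$ whenever $x_i=0$, then $\theta\mapsto\Delta(x,z+\theta z')$ is convex on $[0,\infty)$.
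\end{enumerate}
\end{lemma}
\begin{proof}
With $w$ as in~\eqref{eq:two_sided}, we have $V'(x;tx)=V(x)\langle w,t\rangle$ for $t\in\bR^d_+$. Thus $V'(x;\cdot)$ is linear on vectors supported in the support of $x$.

(i) Let $I$ be the set of indices with $x_i>0$ and $x_i/2\le z_i\le2x_i$. Put $t_i:=z_i/x_i$ on $I$ and $t_i:=1$ elsewhere. By~\eqref{eq:two_sided} and the Lipschitz property of $V$ and $V'(x;\cdot)$,
\[
V(x)\Delta(x,z)\le V(x)\Delta(x,tx)+C|z-tx|\le C\sum_{i\in I}x_i(t_i-1)^2+C\sum_{i\notin I}|z_i-x_i|.
\]
Each summand is at most $C(\sqrt{z_i}-\sqrt{x_i})^2$.

(ii) Choose $K$ with $Kx\ge z$. By the superadditivity of $V'(x;\cdot)$ and the homogeneity of $V$,
\[
V'(x;z+\theta z')+V'(x;Kx-z)\le V'(x;Kx+\theta z')=KV(x)+\theta V'(x;z').
\]
Since $V'(x;Kx-z)=KV(x)-V'(x;z)$, we get $V'(x;z+\theta z')\le V'(x;z)+\theta V'(x;z')$. The reverse inequality is superadditivity. So this term is affine in $\theta$, while $-V(z+\theta z')$ is convex.
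\end{proof}

\subsection{Uniqueness and regularity of the maximiser}\label{SS:maximiser}

The L\'evy structure enters through the next lemma. It is based on the classical description of the supports of infinitely divisible laws, cf.\ \citet[Section~24]{Sat1999}.

\begin{lemma}\label{lm:Levy}
Assume \asB2. The assets can be labelled so that, for every $K>0$,
\[
\bP[\xi_i>K\xi_{i+1}\text{ for all }i<d]>0.
\]
\end{lemma}
\begin{proof}
Let $H$ be the set of $b\in\bR^d$ such that $b+\supp r(t)\subset\supp r(t)$ for all $t>0$. It is an additive semigroup. The support of a sum of independent vectors is the closure of the sum of their supports. By the L\'evy--It\^o decomposition, $H$ therefore contains the range of $\Sigma$. It also contains every non-zero $b\in\supp\nu$. Indeed, the jumps of size greater than $|b|/2$ form an independent compound Poisson summand, whose support is a semigroup containing $b$.

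If $b_i=b_j$ for all $b\in H$, then $r_i-r_j$ has neither a Gaussian part nor jumps, contrary to \asB2. So for each $i<j$ there is $b^{ij}\in H$ whose $i$th and $j$th coordinates differ. Put $b(k):=\sum_{i<j}k_{ij}b^{ij}$. The polynomial $k\mapsto\prod_{i<j}(b(k)_i-b(k)_j)$ is a product of non-zero linear forms, so it is non-zero at some point with positive integer coordinates. After relabelling, we obtain $b\in H$ with $b_1>\ldots>b_d$.

Adding a large multiple of $b$ to a point of $\supp r(t)$ shows that the event $\{r_i(t)-r_{i+1}(t)>\ln K\text{ for all }i<d\}$ has positive probability for every $t>0$. It remains to integrate with respect to the law of $\eta_1$.
\end{proof}

We keep this labelling. A position $y\in\bK$ is called \emph{efficient} if $\Phi(y)\ge\bar s^3|y|$. Positive linear combinations of efficient positions are efficient, because $\Phi$ is superadditive. Every maximiser $y$ of $\Phi_U$ over $\cK(x)$, with $U\in\cU$ and $x\in\bK$, is efficient. Indeed, for normalised $U$ we have $\bar sV\le U\le V/\bar s$, so
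\[
\Phi(y)\ge\bar s\,TU(x)\ge\bar s^2V(x)\ge\bar s^3|y|.
\]

For efficient $y$, define a probability law of $\xi$ by $d\bP_y:=(V(y\xi)/\Phi(y))^\gamma\,d\bP$. Since $V(y\xi)\le|y||\xi|$, there is a constant $\kappa>0$ such that
\begin{equation}\label{eq:minor}
\bP_y\ge\kappa\,\bP\quad\text{for all efficient }y.
\end{equation}
Directly from the definition, for bounded $Z>0$ with $\|Z\|_\gamma>0$,
\begin{equation}\label{eq:tilt}
\bE_y\big[\varphi\big(Z/V(y\xi)\big)\big]=\varphi\big(\|Z\|_\gamma/\Phi(y)\big).
\end{equation}

For efficient $y,y'$, put $\rho(y,y'):=|y/\Phi(y)-y'/\Phi(y')|$. Fix a set $\Xi$ of the form $\{\max_i\xi_i\le K_0\min_i\xi_i\}$ with $\bP[\Xi]\ge1/2$. From $|[y]-[y']|\le2|y-y'|/|y|$ and $\Phi(y)\le|y|$, we get
\begin{equation}\label{eq:rho}
|[y]-[y']|\le2\rho(y,y'),\qquad|[y\xi]-[y'\xi]|\le C\rho(y,y')\quad\text{on }\Xi.
\end{equation}

\begin{proposition}\label{pr:loss}
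Assume \asB1 and \asB2. Let $x,z\in\bK$, let $x^*$ maximise $\Phi$ over $\cK(x)$, and let $y\in\cK(z)$ be efficient. Then
\begin{align}
\bE_{x^*}\left[\frac{V'(x^*\xi;y\xi)}{V(x^*\xi)}\right]&\le\frac{V'(x;z)}{V(x)},\label{eq:numeraire}\\
\bE_{x^*}\left[\frac{V(y\xi)}{V(x^*\xi)}\right]&\ge\frac{\Phi(y)}{V(x)}\big(1+\alpha\rho(x^*,y)^2\big).\label{eq:gain}
\end{align}
\end{proposition}
\begin{proof}
We have $\Phi(x^*)=V(x)$ and $x^*+\theta y\in\cK(x+\theta z)$ for $\theta>0$. By~\eqref{eq:tilt},
\[
\bE_{x^*}\left[\varphi\left(\frac{V(x^*\xi+\theta y\xi)}{V(x^*\xi)}\right)\right]\le\varphi\left(\frac{V(x+\theta z)}{V(x)}\right).
\]
The integrand is non-negative. Dividing by $\theta$ and applying Fatou's lemma gives~\eqref{eq:numeraire}.

Next, for $u\in\bR^d$ with $|u|=1$, put
\[
\chi(u,\xi):=\max_i\Big(\bar s^2|u_i|\xi_i-\bar s^{-1}\sum_{j\ne i}|u_j|\xi_j\Big)^+.
\]
Taking for $i$ the first index with $u_i\ne0$ and using Lemma~\ref{lm:Levy}, we see that $\bE[\chi(u,\xi)^2]>0$. This expectation is continuous in $u$, so it is bounded away from zero on the sphere.

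Let $\hat x:=x^*/\Phi(x^*)$ and $\hat y:=y/\Phi(y)$. Write $\hat y-\hat x=\rho u$, where $\rho=\rho(x^*,y)$ and $|u|=1$. Changing one coordinate at a time and using~\eqref{eq:slopes}, we get
\[
V(\hat y\xi)-V(\hat x\xi)=\rho\sum_ig_iu_i\xi_i\quad\text{for some }g_i\in[\bar s^2,\bar s^{-1}].
\]
Hence $|V(\hat y\xi)-V(\hat x\xi)|\ge\rho\,\chi(u,\xi)$. The quantities $\rho$, $\chi$ and $V(\hat x\xi)$ are bounded by a constant. So, by~\eqref{eq:psi}, the ratio $\zeta:=V(\hat y\xi)/V(\hat x\xi)$ satisfies $\psi(\zeta)\ge\alpha\rho^2\chi(u,\xi)^2$. By~\eqref{eq:tilt}, $\bE_{x^*}[\varphi(\zeta)]=0$. Together with~\eqref{eq:minor}, this gives
\[
\bE_{x^*}[\zeta]=1+\bE_{x^*}[\psi(\zeta)]\ge1+\alpha\rho^2,
\]
which is~\eqref{eq:gain}.
\end{proof}

We record two special cases, obtained by subtracting~\eqref{eq:gain} from~\eqref{eq:numeraire}. For $z=x$ and efficient $y\in\cK(x)$,
\begin{equation}\label{eq:quadratic}
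\Phi(y)\big(1+\alpha\rho(x^*,y)^2\big)\le V(x).
\end{equation}
If $z^*$ maximises $\Phi$ over $\cK(z)$, then
\begin{equation}\label{eq:dissipation}
\bE_{x^*}[\Delta(x^*\xi,z^*\xi)]+\alpha\frac{V(z)}{V(x)}\rho(x^*,z^*)^2\le\Delta(x,z).
\end{equation}

\begin{theorem}\label{th:maximiser}
Assume \asB1 and \asB2. For every $\pi\in\cS$, the supremum defining $\cT\bar v(\pi)$ has a unique maximiser $\hat\pi(\pi)$, and
\[
|\hat\pi(\pi)-\hat\pi(\pi')|^2\le C\sum_i\Big(\sqrt{\pi_i}-\sqrt{\pi_i'}\Big)^2,\qquad\pi,\pi'\in\cS.
\]
In particular, $\hat\pi$ is H\"older continuous with exponent $1/2$ on $\cS$ and locally Lipschitz on $\cS_0$.
\end{theorem}
\begin{proof}
A maximiser exists by Lemma~\ref{lm:U}(ii), and it is unique by~\eqref{eq:quadratic}. By~\eqref{eq:rho} and~\eqref{eq:dissipation}, $|\hat\pi(\pi)-\hat\pi(\pi')|^2\le C\Delta(\pi,\pi')$. Now apply Lemma~\ref{lm:Delta}(i).
\end{proof}

\subsection{Value iteration and uniqueness of the solution}\label{SS:iteration}

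Assume \asB2 from now on, and write $x^*$ for the unique maximiser of $\Phi$ over $\cK(x)$. Let $\xi^1,\xi^2,\ldots$ be independent copies of $\xi$ on the canonical space, with natural filtration $(\cF_k)$. A \emph{path} from $z\in\bK$ is a finite or infinite adapted sequence with
\[
Z_0=z,\qquad\tilde Z_k\in\cK(Z_k)\text{ efficient},\qquad Z_{k+1}=\tilde Z_k\xi^{k+1}.
\]
It is \emph{optimal} if $\tilde Z_k=Z_k^*$ for all $k$. Its losses are $\ell_k:=\ln(V(Z_k)/\Phi(\tilde Z_k))\ge0$, and we set $\Lambda_k:=\sum_{j<k}\ell_j$.

Let $\bQ^Z$ be the law under which $\xi^{k+1}$ has conditional law $\bP_{\tilde Z_k}$ given $\cF_k$, and let $\bE^Z$ be the corresponding expectation. Then
\begin{equation}\label{eq:density}
\frac{d\bQ^Z}{d\bP}\bigg|_{\cF_k}=\left(\frac{e^{\Lambda_k}V(Z_k)}{V(z)}\right)^\gamma,\qquad\|V(Z_k)\|_\gamma\le V(z)\,e^{-\bE^Z[\Lambda_k]}.
\end{equation}
For $\gamma<0$ the inequality follows from the identity and Jensen's inequality. For $\gamma=0$ it is an equality, by the tower property. For optimal paths, $\|V(Z_k)\|_\gamma=V(z)$.

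Let $X$ be the optimal path from $x$ and let $Z$ be a path from $z$, where $V(x)=V(z)=1$. Put $N_k:=V(Z_k)/V(X_k)$. By~\eqref{eq:numeraire}, $V'(X_k;Z_k)/V(X_k)$ is a $\bQ^X$-supermartingale, and it dominates $N_k$. Together with~\eqref{eq:density}, this gives
\begin{equation}\label{eq:N}
\bE^X[N_k]\le V'(x;z)\le\bar s^{-2},\qquad\bE^X[\varphi(N_k)]=\varphi\big(\|V(Z_k)\|_\gamma\big).
\end{equation}

We measure the error of value iteration by the non-increasing sequence
\[
\mathcal E_n:=\sup_{v\in\mathcal B_b(\cS)}\spann(\cT^nv-\bar v),\qquad n\ge1.
\]
By Lemma~\ref{lm:U}, $\mathcal E_1\le2\ln(1/\bar s)$.

\begin{theorem}\label{th:convergence}
Assume \asB1 and \asB2. Then $\mathcal E_n\to0$. For every $v\in\mathcal B_b(\cS)$ there is a constant $b(v)$ such that, for $n\ge1$ and $\pi\in\cS$:
\begin{enumerate}[label=(\roman*)]
\item $\big|\cT^nv(\pi)-n\bar\lambda\bE[\eta_1]-\bar v(\pi)-b(v)\big|\le\mathcal E_n$;
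\item every maximiser $\pi'$ in $\cT(\cT^nv)(\pi)$ satisfies $|\pi'-\hat\pi(\pi)|\le C\sqrt{\mathcal E_n}$.
\end{enumerate}
In particular, the solutions of~\eqref{eq:Bellman} in $\mathcal B_b(\cS)\times\bR$ are exactly the pairs $(\bar v+b,\bar\lambda)$ with $b\in\bR$.
\end{theorem}
\begin{proof}
Let $U_0\in\cU$, $U_n:=T^nU_0$ and $u_n:=\ln(U_n/V)$. By monotonicity, $\max u_n$ decreases to a limit $M_+$ and $\min u_n$ increases to a limit $M_-$. We show that $M_+=M_-$.

The functions $u_n$ are $2\bar s^{-2}$-Lipschitz on $\cS$. A diagonal argument gives $n_j\to\infty$ such that, for every $k\ge0$, the functions $u_{n_j-k}$ converge uniformly to some $\bar u_k$. Then $\bar U_k:=Ve^{\bar u_k}\in\cU$ and $\bar U_k=T\bar U_{k+1}$. Moreover, $\max\bar u_k=M_+$ and $\min\bar u_k=M_-$.

If $\bar u_k(x)=M_-$, then
\[
e^{M_-}V(x)\ge\|\bar U_{k+1}(x^*\xi)\|_\gamma\ge e^{M_-}\Phi(x^*)=e^{M_-}V(x),
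\]
so $\bar u_{k+1}(x^*\xi)=M_-$ a.s. If $\bar u_k(z)=M_+$ and $y$ maximises $\Phi_{\bar U_{k+1}}$ over $\cK(z)$, then
\[
e^{M_+}V(z)=\|\bar U_{k+1}(y\xi)\|_\gamma\le e^{M_+}\Phi(y)\le e^{M_+}V(z),
\]
so $y=z^*$ and $\bar u_{k+1}(z^*\xi)=M_+$ a.s.

Let $X$ and $Z$ be the optimal paths from a minimum point $x$ and a maximum point $z$ of $\bar u_0$, scaled so that $V(x)=V(z)=1$. Then $\bar u_k(Z_k)-\bar u_k(X_k)=M_+-M_-$ a.s.\ for all $k$. Considering $\xi^{k+1}\in\Xi$ and using~\eqref{eq:rho}, we obtain $\rho(X_k^*,Z_k^*)\ge\alpha(M_+-M_-)$ a.s. On the other hand, summing~\eqref{eq:dissipation} gives
\[
\sum_k\bE^X[N_k\,\rho(X_k^*,Z_k^*)^2]<\infty,
\]
and $\bE^X[N_k]\ge1+\bE^X[\varphi(N_k)]=1$ by~\eqref{eq:N}. Hence $M_+=M_-$.

The normalised elements of $\cU$ form a compact set, on which $\spann u_n$ is a continuous function of $U_0$. By Dini's theorem it decreases to zero uniformly. Since $T$ maps every lift into $\cU$, we get $\mathcal E_n\to0$. The common limit $M_\pm$ lies between $\min u_n$ and $\max u_n$, which proves (i). Applying (i) to another solution proves the last assertion.

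Finally, if $y$ maximises $\Phi_{U_n}$ over $\cK(\pi)$, then $\Phi(y)\ge e^{-\spann u_n}V(\pi)$. So (ii) follows from~\eqref{eq:quadratic} and~\eqref{eq:rho}.
\end{proof}

\section{Rates of convergence}\label{S:rate}

In this section we estimate $\mathcal E_n$. By Theorem~\ref{th:convergence}, each estimate applies to both values and policies. We assume \asB1 and \asB2 throughout.

Let $U_0\in\cU$ satisfy $U_0\ge V$. Define $U_n$ and $u_n\ge0$ as in the last proof, and put $f_n:=\varphi(e^{u_n})$. The derivative of $u\mapsto\varphi(e^u)$ is $e^{\gamma u}$. Hence $0\le f_n\le u_n$, the function $f_n$ is $2\bar s^{-2}$-Lipschitz on $\cS$, and
\begin{equation}\label{eq:f_vs_u}
\spann u_n\le e^{|\gamma|\max u_0}\spann f_n.
\end{equation}
For efficient $y\in\cK(x)$, identity~\eqref{eq:tilt} gives $\bE_y[f_n(y\xi)]=\varphi(\Phi_{U_n}(y)/\Phi(y))$. Since $\Phi_{U_n}(y)\le U_{n+1}(x)$ and $\Phi(y)\le V(x)$, we obtain
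\begin{align}
\bE_y[f_n(y\xi)]&\le f_{n+1}(x)+\ln\big(V(x)/\Phi(y)\big),\label{eq:super}\\
\bE_y[f_n(y\xi)]&\ge f_{n+1}(x)\quad\text{if $y$ maximises $\Phi_{U_n}$ over $\cK(x)$}.\label{eq:sub}
\end{align}

\subsection{Fully diversified portfolios}\label{SS:geometric}

We begin with the simpler case, in which the maximiser avoids the boundary.

\begin{theorem}\label{th:geometric}
Assume \asB1, \asB2 and $\hat\pi(\cS)\subset\cS_0$. Then $\mathcal E_n\le Ce^{-\alpha n}$.
\end{theorem}
\begin{proof}
Scale $U_0\in\cU$ so that $\min u_0=0$. By Theorems~\ref{th:maximiser} and~\ref{th:convergence}, there are $\theta>0$ and $n_0$, independent of $U_0$, such that all maximisers for $V$ and for $U_n$, $n\ge n_0$, have all weights at least $\theta$.

Let $O:=\{\pi\in\cS\colon\pi_j\le\bar s\theta\text{ for }j\ge2\}$ and $b:=(1-h_1,1+c_2,\ldots,1+c_d)$. A move from $\pi\in O$ to $\pi'\ge\theta\mathbf 1$ sells only the first asset. Therefore $s(\pi,\pi')=\langle b,\pi\rangle/\langle b,\pi'\rangle$. It follows that $V$ and $U_n$, $n>n_0$, are constant multiples of $\langle b,\cdot\rangle$ on $O$. Thus $f_n$ equals a constant $a_n$ on $O$.

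By Lemma~\ref{lm:Levy} and~\eqref{eq:minor}, there is $q_0\in(0,1)$ such that $\bP_y\big[[y\xi]\in O\big]\ge q_0$ for every efficient $y$ with $[y]\ge\theta\mathbf 1$. Using~\eqref{eq:super} with $y=x^*$, and~\eqref{eq:sub}, we get
\[
q_0a_n+(1-q_0)\min f_n\le f_{n+1}\le q_0a_n+(1-q_0)\max f_n,\qquad n>n_0.
\]
So $\spann f_n$ decreases geometrically, and~\eqref{eq:f_vs_u} completes the proof.
\end{proof}

\citet[Proposition~3.16]{JelSte2026} show that, under \asA3 and \asA5, all maximisers for a solution with a concave lift lie in $\cS_0$. Hence Theorem~\ref{th:geometric} applies whenever \asA3, \asA4 and \asA5 hold.

\subsection{Merging of optimal paths}\label{SS:merging}

We now allow $\hat\pi$ to take values on the boundary, and we assume \asB3. In the coordinates $(\ln(\xi_i/\xi_d))_{i<d}$, multiplication of $\xi$ by a positive vector is a translation. Translations are continuous in $L^1$. Applying this to the density of the absolutely continuous part, we find $\delta,q>0$ with the following property:
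\begin{equation}\label{eq:overlap}
\parbox{0.82\linewidth}{for every $t\in[e^{-\delta},e^\delta]^d$, the laws of $[\xi]$ and $[t\xi]$ under $\bP$ both dominate a measure $\omega_t$ of mass $q$.}
\end{equation}

Let $m(x)\in(0,1]$ be the smallest \emph{positive} coordinate of $\hat\pi(x)$. The point of the next lemma is that the zero coordinates do no harm.

\begin{lemma}\label{lm:sqrt}
Assume \asB1--\asB3. For all $x,z\in\bK$,
\[
\bE_{x^*}\Big[\sqrt{\Delta(x^*\xi,z^*\xi)}\Big]\le e^{-\alpha m(x)^2}\sqrt{\Delta(x,z)}.
\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume $V(x)=V(z)=1$. Then $\rho:=\rho(x^*,z^*)=|x^*-z^*|$, and the positive coordinates of $x^*$ are at least $m:=m(x)$. Put $D_0:=\Delta(x,z)$ and $D(\xi):=\Delta(x^*\xi,z^*\xi)$. The latter depends only on $[\xi]$. By~\eqref{eq:dissipation},
\begin{equation}\label{eq:mean_D}
\bE_{x^*}[D(\xi)]\le D_0-\alpha\rho^2,
\end{equation}
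so we may assume $D_0>0$.

Let $I$ be the support of $x^*$, and let $z^I$ be $z^*$ with the coordinates outside $I$ set to zero. Put $t_i:=1$ on $I$ and $t_i:=e^{-\delta}$ elsewhere. Then $tx^*=x^*$ and $tz^*=e^{-\delta}z^*+(1-e^{-\delta})z^I$. By Lemma~\ref{lm:Delta}(i) and~\eqref{eq:slopes},
\[
\Delta(x^*\xi,z^I\xi)\le\frac{C}{|x^*\xi|}\sum_{i\in I}x_i^*\xi_i\Big(\frac{z^*_i}{x^*_i}-1\Big)^2\le\frac{C\rho^2}{m^2}.
\]
With $\theta:=(1-e^{-\delta})/2$, Lemma~\ref{lm:Delta}(ii) now gives
\begin{equation}\label{eq:shrink}
D(t\xi)\le(1-2\theta)D(\xi)+C\rho^2/m^2.
\end{equation}

Suppose first that the last term is at least $\theta D_0$. Then~\eqref{eq:mean_D} yields $\bE_{x^*}[D(\xi)]\le(1-\alpha m^2)D_0$, and the claim follows from Jensen's inequality.

Otherwise, let $B$ be the set of directions on which $|D-D_0|\le\theta D_0/2$. If $[\xi]\in B$, then~\eqref{eq:shrink} gives $D(t\xi)<(1-\theta/2)D_0$, so $[t\xi]\notin B$. By~\eqref{eq:overlap},
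\[
q=\omega_t(B)+\omega_t(B^c)\le\bP\big[[t\xi]\in B\big]+\bP\big[[\xi]\notin B\big]\le2\,\bP\big[[\xi]\notin B\big].
\]
Outside $B$ we have $|\sqrt{D/D_0}-1|\ge\theta/5$. From the identity $2\sqrt u=1+u-(\sqrt u-1)^2$, together with~\eqref{eq:mean_D} and~\eqref{eq:minor}, we get
\[
\bE_{x^*}\Big[\sqrt{D(\xi)/D_0}\Big]\le1-\kappa q\theta^2/100.
\]
As $m\le1$, the claim follows.
\end{proof}

Let $Pf(x):=\bE_{x^*}[f(x^*\xi)]$. This is the transition operator of the chain $([X_k])$ under $\bQ^X$, for an optimal path $X$.

\begin{proposition}\label{pr:mixing}
Assume \asB1--\asB3. There is $\beta\in(0,1)$ such that, for every $\eps>0$ and every $2\bar s^{-2}$-Lipschitz function $f\colon\cS\to[0,\eps]$,
\[
\spann P^kf\le(1-\beta)\eps+Ce^{-\alpha k},\qquad k\ge1.
\]
\end{proposition}
\begin{proof}
We first choose a reference path. For fixed $\xi$, the density of $\bP_{x^*}$ is continuous in $x$, by Theorem~\ref{th:maximiser} and Lemma~\ref{lm:U}(ii). By Scheff\'e's lemma, $P$ is a Feller operator on the compact set $\cS$. So it has an invariant probability measure. Since $m>0$, Birkhoff's theorem shows that the averages of $m^2$ along the stationary chain have an a.s.\ positive limit. Hence there are a point $x$ with $V(x)=1$ and a constant $\alpha_0>0$ such that, for the optimal path $X$ from $x$, the event
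\[
\Omega_0:=\Big\{\sum_{j<k}m(X_j)^2\ge\alpha_0k\text{ for all }k\Big\}
\]
has $\bQ^X[\Omega_0]\ge0.9$.

Let $Z$ be the optimal path from any $z$ with $V(z)=1$. By Lemma~\ref{lm:sqrt}, the process
\[
\exp\Big(\alpha\sum_{j<k}m(X_j)^2\Big)\sqrt{\Delta(X_k,Z_k)}
\]
is a $\bQ^X$-supermartingale with initial value at most $1/\bar s$. By Markov's inequality, for each $k$ we have $\Delta(X_k,Z_k)\le Ce^{-\alpha k}$ with $\bQ^X$-probability at least $0.8$. By~\eqref{eq:N}, $\bE^X[\psi(N_k)]\le\bar s^{-2}$. So there is a constant $K\ge1$ with $\bQ^X[K^{-1}\le N_k\le K]\ge0.9$. By~\eqref{eq:dissipation}, $\alpha N_k\rho(X_k^*,Z_k^*)^2\le\Delta(X_k,Z_k)$. Consequently, the $\cF_k$-measurable event
\[
\{N_k\le K,\ \rho(X_k^*,Z_k^*)\le Ce^{-\alpha k}\}
\]
has $\bQ^X$-probability at least $0.7$. On it, $d\bQ^Z/d\bQ^X|_{\cF_k}=N_k^\gamma\ge K^\gamma$.

Take two optimal paths $Z$ and $Y$, from points $z$ and $y$ with $V(z)=V(y)=1$. Let $E$ be the intersection of the two corresponding events, so $\bQ^X[E]\ge0.4$. The functions $f$ and $\eps-f$ are non-negative. By~\eqref{eq:minor} and~\eqref{eq:rho},
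\begin{align*}
P^{k+1}(\eps-f)(z)+P^{k+1}f(y)&\ge\kappa K^\gamma\,\bE^X\Big[1_E\int_\Xi\big(\eps-f(Z_k^*\xi)+f(Y_k^*\xi)\big)\,\bP(d\xi)\Big]\\
&\ge\kappa K^\gamma\eps/5-Ce^{-\alpha k}.
\end{align*}
This is the claim, with $\beta:=\kappa K^\gamma/5$.
\end{proof}

\subsection{A chain of mixed strategies}\label{SS:chain}

Proposition~\ref{pr:mixing} concerns the linear operator $P$. We now show that, over long enough time intervals, $P$ approximates the non-linear iteration with an error that is small compared with $\eps$.

\begin{proposition}\label{pr:linear}
Assume \asB1--\asB3. Let $U_0\in\cU$ and $\eps\in(0,1/2]$ satisfy $0\le u_0\le\eps$. Then, for $n\ge1$ and $x\in\bK$,
\[
0\le f_{2n}(x)-\frac1n\sum_{k=n+1}^{2n}P^kf_{2n-k}(x)\le C\eps\ln(1/\eps)\big(n^{-1/2}+\eps^{1/2}\big).
\]
\end{proposition}
\begin{proof}
All $u_k$ and $f_k$ take values in $[0,\eps]$. The lower bound follows from $Pf_k\le f_{k+1}$, which is~\eqref{eq:super} with $y=x^*$.

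For the upper bound, scale $x$ so that $V(x)=1$, and let $X$ be the optimal path from $x$. Let $Y$ be a path from $x$ in which $\tilde Y_k$ maximises $\Phi_{U_{2n-k-1}}$ over $\cK(Y_k)$, for $k<2n$. A Borel choice of maximisers exists because $s(\pi,\pi')\Phi_{U_j}(\pi')$ is continuous on $\cS\times\cS$. By~\eqref{eq:sub},
\begin{equation}\label{eq:Y_sub}
f_{2n}(x)\le\bE^Y[f_{2n-k}(Y_k)],\qquad k\le2n.
\end{equation}
By Lemma~\ref{lm:budget}(i), every convex combination $Z$ of $X$ and $Y$ is a path from $x$. The rest of the proof has four steps. The first two apply to any such $Z$, including $Y$ itself.

\medskip
\textsc{Step 1.} We compare $\bQ^Z$ with $\bQ^X$. By the tower property, $\|U_{2n-k}(Y_k)\|_\gamma=U_{2n}(x)\ge1$. Hence $\|V(Y_k)\|_\gamma\ge e^{-\eps}$, and concavity gives $\|V(Z_k)\|_\gamma\ge e^{-\eps}$. From~\eqref{eq:density} and~\eqref{eq:N}, with $V'(x;x)=1$, we get
\begin{equation}\label{eq:small_loss}
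\bE^Z[\Lambda_{2n}]\le\eps,\qquad\bE^X[\psi(N_k)]\le-\bE^X[\varphi(N_k)]\le C\eps,\quad k\le2n.
\end{equation}
Write $N:=N_{2n}$. By~\eqref{eq:density}, the density of $\bQ^Z$ with respect to $\bQ^X$ on $\cF_{2n}$ is at most $N^\gamma$. Their total variation distance is therefore at most
\begin{align*}
\bE^X[(N^\gamma-1)^+]&=\gamma\,\bE^X[\varphi(N)]+\bE^X[(1-N^\gamma)^+]\\
&\le C\eps+C\,\bE^X[\min(1,|N-1|)]\le C\sqrt\eps,
\end{align*}
where we used~\eqref{eq:psi} and~\eqref{eq:small_loss}. Consequently,
\begin{equation}\label{eq:transfer}
|\bE^Z[F]-\bE^X[F]|\le C\eps^{3/2}\quad\text{for every $\cF_{2n}$-measurable }F\in[0,\eps].
\end{equation}

\medskip
\textsc{Step 2.} We bound the fluctuations of $b_k:=f_{2n-k}(Z_k)$. Let $\bar b_k$ and $\sigma_k$ be the mean and the standard deviation of $f_{2n-k-1}(\tilde Z_k\xi)$ under $\bP_{\tilde Z_k}$. They are $\cF_k$-measurable and lie in $[0,\eps]$. By~\eqref{eq:super}, $\bar b_k\le b_k+\ell_k$. Thus
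\[
\bE^Z[(\eps-b_{k+1})^2\mid\cF_k]=\sigma_k^2+(\eps-\bar b_k)^2\ge\sigma_k^2+(\eps-b_k)^2-2\eps\ell_k.
\]
Summing and using~\eqref{eq:small_loss}, we get $\sum_{k<2n}\bE^Z[\sigma_k^2]\le3\eps^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:transfer},
\begin{equation}\label{eq:sigma}
\frac1n\sum_{k=n}^{2n-1}\bE^X[\sigma_k]\le C\eps\big(n^{-1/2}+\eps^{1/2}\big).
\end{equation}

\medskip
\textsc{Step 3.} We build the chain. Let $J:=\lceil2\delta^{-1}\ln(1/\eps)\rceil$ and
\[
Z^i:=\frac{X+e^{i\delta}Y}{1+e^{i\delta}},\qquad i=-J,\ldots,J.
\]
A superscript $i$ marks the quantities of Step~2 for the path $Z^i$. Fix $k$, $i<J$ and the history up to time $k$. The vector $\tilde Z_k^{i+1}$ is proportional to $t\tilde Z_k^i$ for some $t\in[1,e^\delta]^d$. This is true however small the coordinates of $\tilde X_k$ and $\tilde Y_k$ are, and also when some of them vanish. The function $g(\xi):=f_{2n-k-1}(\tilde Z^i_k\xi)$ depends only on $[\xi]$, and $g(t\xi)=f_{2n-k-1}(\tilde Z^{i+1}_k\xi)$. By~\eqref{eq:overlap} and~\eqref{eq:minor},
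\begin{align*}
q\,|\bar b_k^{i+1}-\bar b_k^i|&\le\int\big(|g-\bar b_k^i|+|g-\bar b_k^{i+1}|\big)\,d\omega_t\\
&\le\int\big(|g(\xi)-\bar b_k^i|+|g(t\xi)-\bar b_k^{i+1}|\big)\,\bP(d\xi)\le\frac{\sigma_k^i+\sigma_k^{i+1}}{\kappa}.
\end{align*}
Summing over $i$ and using~\eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:chain}
\frac1n\sum_{k=n}^{2n-1}\bE^X\big[\bar b_k^J-\bar b_k^{-J}\big]\le CJ\eps\big(n^{-1/2}+\eps^{1/2}\big).
\end{equation}

\medskip
\textsc{Step 4.} We identify the ends of the chain. Under $\bQ^{Z^i}$, the variables $\bar b_k^i$ and $b_{k+1}^i$ have the same mean. By~\eqref{eq:transfer}, their $\bQ^X$-means differ by at most $C\eps^{3/2}$.

By~\eqref{eq:small_loss} for $Z=Y$, the ratio $V(Y_{k+1})/V(X_{k+1})$ lies in $[1/2,2]$ outside an event of $\bQ^X$-probability at most $C\eps$. When it does, the bound $e^{-J\delta}\le\eps^2$ gives
\[
\big|[Z_{k+1}^{-J}]-[X_{k+1}]\big|+\big|[Z_{k+1}^J]-[Y_{k+1}]\big|\le C\eps^2.
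\]
The function $f_{2n-k-1}$ is Lipschitz and takes values in $[0,\eps]$. Therefore
\begin{align*}
\bE^X[\bar b_k^{-J}]&\le P^{k+1}f_{2n-k-1}(x)+C\eps^{3/2},\\
\bE^X[\bar b_k^J]&\ge\bE^X[f_{2n-k-1}(Y_{k+1})]-C\eps^{3/2}\ge f_{2n}(x)-C\eps^{3/2}.
\end{align*}
The last inequality uses~\eqref{eq:transfer} and~\eqref{eq:Y_sub}. Inserting these bounds into~\eqref{eq:chain} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:rate}
Assume \asB1, \asB2 and \asB3. There are constants $C,\alpha>0$ such that
\[
\mathcal E_n\le C\exp(-\alpha n^{1/3}),\qquad n\ge1.
\]
Thus the errors of the values and of the maximisers in Theorem~\ref{th:convergence} obey bounds of this form, uniformly in $v\in\mathcal B_b(\cS)$ and $\pi\in\cS$.
\end{theorem}
\begin{proof}
Let $U_0\in\cU$ satisfy $\spann u_0\le\eps\le1/2$, and scale it so that $0\le u_0\le\eps$. By Propositions~\ref{pr:mixing} and~\ref{pr:linear} and by~\eqref{eq:f_vs_u},
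\[
\spann u_{2n}\le e^{|\gamma|\eps}\Big((1-\beta)\eps+Ce^{-\alpha n}+C\eps\ln(1/\eps)\big(n^{-1/2}+\eps^{1/2}\big)\Big).
\]
Take $n=n(\eps):=\lceil L\ln^2(1/\eps)\rceil$, with $L$ so large that $CL^{-1/2}\le\beta/4$. The right-hand side is then at most $(1-3\beta/4+o(1))\eps$ as $\eps\to0$. So there is $\eps_0\in(0,1/2]$, independent of $U_0$, such that for $k\ge1$ and $\eps\in(0,\eps_0]$,
\[
\mathcal E_k\le\eps\quad\Longrightarrow\quad\mathcal E_{k+2n(\eps)}\le(1-\beta/2)\eps.
\]
By Theorem~\ref{th:convergence}, $\mathcal E_{k_0}\le\eps_0$ for some $k_0$. Put $\eps_j:=(1-\beta/2)^j\eps_0$. By induction, $\mathcal E_k\le\eps_j$ whenever $k\ge k_0+2\sum_{i<j}n(\eps_i)$. Since $n(\eps_i)\le C(i+1)^2$, this threshold is at most $C(j+1)^3$, and the bound follows.
\end{proof}

\section{Examples}\label{S:examples}

We first give simple markets which satisfy our assumptions but not those of \cite{JelSte2026}.

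\begin{example}[Poisson trading times]\label{ex:Poisson}
Let $\eta_1$ be exponential and let $r_i(t)=b_it+\sigma_iB(t)$, where $B$ is a one-dimensional Brownian motion and the $\sigma_i$ are distinct. Let the first asset be a bank account, with $\sigma_1=0$ and $b_1\ge0$. The variable $\max_ir_i(\eta_1)$ is non-negative and integrable, so \asB1 holds for every $\gamma\le0$. Condition \asB2 holds as well. Hence Theorems~\ref{th:existence}, \ref{th:maximiser} and~\ref{th:convergence} apply. In contrast, $\bE[e^{\gamma r_2(\eta_1)}]=\infty$ for large $|\gamma|$, so \asA3 fails. For $d\ge3$, \asA4 fails too.

If the risky assets are instead driven by a Brownian motion with a non-singular covariance matrix, then \asB3 also holds. Theorem~\ref{th:rate} then applies for all risky drifts, all costs and all $\gamma\le0$.
\end{example}

The next example shows the role of \asB2 and of the L\'evy structure.

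\begin{example}[Failure of uniqueness]\label{ex:sharp}
Consider a model satisfying \asA3 in which $r_1-r_2$ is deterministic. Raise the drifts of these two assets so that $r_1=r_2$ and, if $d\ge3$, so that $\mu^\gamma[r_1(\eta_1)]>\mu^\gamma[\max_{i\ge3}r_i(\eta_1)]$. This changes neither $\Sigma$ nor $\nu$. With zero costs, $\bar v$ is constant and every maximiser has $\pi_1'+\pi_2'>0$. That weight can be split arbitrarily, so the maximiser is not unique.

If $d=2$ and $r_1=r_2$, every element of $\cU$ is the lift of a solution. In particular, $\ln(1+\langle b,\pi\rangle)$ solves~\eqref{eq:Bellman} for each $b\in[-h_1,c_1]\times[-h_2,c_2]$. So with non-zero costs the solution is not unique.

Finally, separation does not suffice for general i.i.d.\ returns. Let $R$ equal $(2,1,\frac32)$ or $(1,2,\frac32)$ with probability $\frac12$ each, and let the costs vanish. No ratio $R_i/R_j$ with $i\ne j$ is constant. Yet, by Jensen's inequality, every $\pi'$ with $\pi_1'=\pi_2'$ is a maximiser.
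\end{example}

The last example shows that the assumptions of Theorem~\ref{th:rate} do not yield a span contraction.

\begin{example}[No span contraction]\label{ex:no_contraction}
Let $d=2$, $\gamma=0$, $\eta_1\equiv1$, $S_1\equiv1$ and $S_2(t)=e^{B(t)-t/2}$. Let $h_2=\frac12$, and let the other cost rates vanish. Conditions \asB1--\asB3 hold. By Jensen's inequality, $\bar v(\pi)=\ln(\pi_1+\pi_2/2)$ solves~\eqref{eq:Bellman} with $\bar\lambda=0$ and $\hat\pi\equiv e_1$. The same inequality gives $\cT0\le0$.

For $0<\eps<\ln2$, put $v_\eps:=\min(\bar v+\eps,0)$. Then $\spann(v_\eps-\bar v)=\eps$. Fix $n$. Since $\bar v\le\cT^nv_\eps\le0$, the difference $\cT^nv_\eps-\bar v$ vanishes at $e_1$. Now start from the position $x=(1,\theta)$ with $\theta:=\eps^{3/4}$, and do not trade for $n$ periods. With $Z:=S_2(n)$, this gives
\[
(\cT^nv_\eps-\bar v)(x)\ge\bE\left[\ln\frac{1+\theta Z/2}{1+\theta/2}\right]+\bE\left[\min\left(\eps,\ln\frac{1+\theta Z}{1+\theta Z/2}\right)\right].
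\]
The first term is $O(\theta^2)=o(\eps)$, because $\bE[Z]=1$ and $\bE[Z^2]<\infty$. The second is $(1-o(1))\eps$, by dominated convergence. Hence, for every $n$,
\[
\lim_{\eps\downarrow0}\frac{\spann(\cT^nv_\eps-\cT^n\bar v)}{\spann(v_\eps-\bar v)}=1.
\]
No iterate of $\cT$ is a span contraction in any neighbourhood of the solution.
\end{example}

\begin{thebibliography}{99}

\bibitem[Akian and Gaubert(2003)]{AkiGau2003}
Akian, M. and Gaubert, S. (2003), `Spectral theorem for convex monotone homogeneous maps, and ergodic control', \emph{Nonlinear Analysis} \textbf{52}, 637--679.

\bibitem[Bahsoun et~al.(2009)]{Bah2009}
Bahsoun, W., Evstigneev, I.~V. and Taksar, M.~I. (2009), `Growth-optimal investments and numeraire portfolios under transaction costs: an analysis based on the von Neumann--Gale model', arXiv:0909.4730.

\bibitem[Bayraktar et~al.(2021)]{Bay2021}
Bayraktar, E., Czichowsky, C., Dolinskyi, L. and Dolinsky, Y. (2021), `A note on utility maximization with proportional transaction costs and stability of optimal portfolios', \emph{SIAM Journal on Financial Mathematics} \textbf{12}(4). arXiv:2107.01568.

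\bibitem[Cannarsa and Sinestrari(2004)]{CanSin2004}
Cannarsa, P. and Sinestrari, C. (2004), \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser.

\bibitem[Chen and Qian(2026)]{CheQia2026}
Chen, X. and Qian, S. (2026), `Regularity of concave singular control value functions', arXiv:2609.23028.

\bibitem[Jelito and Stettner(2026)]{JelSte2026}
Jelito, D. and Stettner, {\L}. (2026), `Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices', arXiv:2608.18676.

\bibitem[Jeon et~al.(2026)]{JeoKimOh2026}
Jeon, J., Kim, T. and Oh, J. (2026), `Long horizon portfolio choice with two illiquid stocks under CRRA utility', arXiv:2612.21561.

\bibitem[Kabanov(1999)]{Kab1999}
Kabanov, Yu.~M. (1999), `Hedging and liquidation under transaction costs in currency markets', \emph{Finance and Stochastics} \textbf{3}, 237--248.

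\bibitem[Kakutani(1948)]{Kak1948}
Kakutani, S. (1948), `On equivalence of infinite product measures', \emph{Annals of Mathematics} \textbf{49}, 214--224.

\bibitem[Pitera and Stettner(2023)]{PitSte2023}
Pitera, M. and Stettner, {\L}. (2023), `Discrete-time risk sensitive portfolio optimization with proportional transaction costs', \emph{Mathematical Finance} \textbf{33}, 1287--1313.

\bibitem[Radner(1961)]{Rad1961}
Radner, R. (1961), `Paths of economic growth that are optimal with regard only to final states: a turnpike theorem', \emph{Review of Economic Studies} \textbf{28}, 98--104.

\bibitem[Sato(1999)]{Sat1999}
Sato, K. (1999), \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press.

\end{thebibliography}

\end{document}
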